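# Weak Proxies, Asked in Sequence: The Privacy Cost of Measuring Fairness without a Transition Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

When sensitive attributes are missing, fairness is usually measured through proxy models. Zhu et al. (2023) proposed using weak proxies to protect privacy and correcting their errors with an estimated transition matrix. This correction can fail when some individuals are harder to classify than others. We allow every individual their own unknown noise rate and ask three questions: (1) Can fairness still be measured with bounded privacy loss? (2) What is the best accuracy for a given privacy budget? (3) Does it help to weaken the proxies on purpose?

*First*, for two groups we give an exactly unbiased correction that uses fewer than four proxy answers on average and has the privacy loss of two. *Second*, we determine the minimax error over all adaptive audits of the raw proxies, up to constants, for every budget. *Third*, weakening helps. If individual proxy advantages range over $[\gamma,\Gamma]$, it lowers the critical budget for $n^{-1/2}$ error to exactly $\pi\Gamma/\gamma$. With $M$ groups, consistent private measurement needs exactly $M-1$ noise levels, so it is impossible with the raw proxies alone once $M\ge3$.

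## 1 Introduction

Group fairness is defined through attributes that an auditor often may not collect. A common response is to predict them with proxy models (Chen et al., 2019; Kallus et al., 2022). An accurate proxy, however, discloses the very attribute that was withheld. Zhu et al. (2023) therefore use three inaccurate proxies, recover their error rates from their agreement pattern, and correct the measured disparity.

*On the side of accuracy*, their equations treat the answers as i.i.d. given the group and the audited prediction. But independently trained proxies are independent given the *person*, not given the group. An ambiguous name or photograph is hard for all of them. Section 3 gives a population with disparity $0.2$ that fits the three-proxy model exactly and appears perfectly fair.

*On the side of privacy*, the obvious repair is a majority vote of many proxies, which reveals each person's attribute. Any fixed number of proxies leaves an error that no amount of data removes. Consistency and privacy thus seem to be in conflict.

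We ask whether they can be reconciled, at what statistical cost, and whether weaker proxies reduce that cost. Our answers are as follows.

- *Exact correction without a transition matrix.* Ask proxies in pairs until a pair agrees, and weight the answer by a function of the waiting time. The result is unbiased for the true attribute of every individual (Theorem 4.1).
- *Sharp rates.* We find the minimax error of private two-group audits of the raw proxies. There are four regimes, and the bounds match in each, including logarithmic factors (Theorem 4.2).
- *Weaker proxies need less budget.* With adaptively chosen added noise, the threshold for the parametric rate is $\pi\Gamma/\gamma$. The raw proxies need strictly more (Theorem 5.1).
- *Weaker proxies can be necessary.* With $M$ groups, $M-1$ noise levels give a polynomial rate. With fewer, no finite budget gives consistency (Theorem 5.2).

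Section 2 sets up the model and Section 3 treats a fixed number of proxies. Sections 4 and 5 contain the main results. Sections 6 and 7 discuss related work and limitations. All proofs are in the Appendix.

## 2 Preliminaries

Each individual has features $X$, a label $Y$ and a missing attribute $A\in[M]$. The target model $f$ is a nonconstant binary classifier.

**Definition 2.1 (Demographic Parity).**
$$\Delta:=\frac1{M(M-1)}\sum_{a,a'}\big|\mathbb P(f(X)=1\mid A=a)-\mathbb P(f(X)=1\mid A=a')\big|.$$

**Proxy Models.** Each query about an individual is answered by a freshly drawn proxy. The answer has a law $q$ on $[M]$, which we call the individual's *profile*. Profiles are unobserved, and answers are independent given the individuals. Fix $0<\gamma<\Gamma<1$.

**Requirement 2.2 (Informative and Weak Proxies).** Every profile satisfies $q_A\ge q_b+\gamma$ and $q_b\ge(1-\Gamma)/M$ for all $b\ne A$.

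We call such profiles *admissible*. We also assume $\mathbb P(A=a)\ge p_{\min}$ for a fixed $p_{\min}\in(0,1/M]$. Otherwise the law of $(X,Y,A,q)$ is arbitrary. The model of Zhu et al., with admissible rows, is the case in which $q$ is determined by $(A,f(X))$.

For $M=2$ we label the groups $\pm1$ and put $\theta=q_{+}-q_{-}$. Then $A=\operatorname{sign}\theta$, and the *advantage* $|\theta|$ lies in $[\gamma,\Gamma]$.

**Audits.** A query at *level* $\ell\in(0,1]$ is replaced by a uniform label with probability $1-\ell$ before the auditor sees it. Its law is $q^\ell=\ell q+(1-\ell)/M$. Level $1$ is the raw proxy.

An audit sees $(X_i,Y_i)$ for $n$ i.i.d. individuals. It repeatedly chooses an individual and a level from an allowed set $\mathcal L$, using all earlier answers and its own randomness. It stops almost surely and returns $\widehat\Delta$.

**Definition 2.3 (Privacy).** Changing an individual's attribute from $a$ to $b$ exchanges $q_a$ and $q_b$ and leaves everything else fixed. An audit is *$\varepsilon$-private* if, for every dataset, such a change multiplies the probability of any event about its full transcript by at most $e^\varepsilon$.

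This is label differential privacy (Ghazi et al., 2021), imposed on everything the auditor sees. For $M=2$ the change is $\theta\mapsto-\theta$. One answer at level $\ell$ costs at most
$$\varepsilon_\ell:=\ln\frac{1+(M-1)\ell\Gamma}{1-\ell\Gamma}.$$

**Minimax Error.** Let
$$\mathsf{Err}_n(\varepsilon,\mathcal L):=\inf_{\text{audits}}\ \sup_{\text{populations}}\mathbb E|\widehat\Delta-\Delta|,$$
where audits are $\varepsilon$-private and use levels in $\mathcal L$. Constants in $\lesssim$ and $\asymp$ may depend on all fixed parameters, but not on $n$. Rates are stated for large $n$.

## 3 A Fixed Number of Proxies Can Be Misleading

The following moment obstruction is known for two groups; see Zhang and Amini (2026).

**Theorem 3.1.** Fix $C$. Audits that query each individual at most $C$ times have worst-case error bounded away from zero as $n\to\infty$, whatever levels they use.

**Case Study.** Let $\mathbb P(f(X)=1)=1/2$. Given $f(X)=1$, let $\theta$ equal $0.2$, $-0.4$ and $0.6$ with probabilities $0.5$, $0.4$ and $0.1$. Given $f(X)=0$, reverse the signs. Individual proxy accuracies are 60%, 70% and 80%, and $\Delta=0.2$.

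On both sides $\mathbb E\theta=\mathbb E\theta^3=0$ and $\mathbb E\theta^2=0.12$. The prediction and three answers therefore have the same joint law as in a perfectly fair population with $\theta=\pm\sqrt{0.12}$. Three-proxy calibration reports zero disparity, and no test on these variables can detect the mistake.

## 4 Sequential Weak Proxies Suffice

In this section $M=2$ and only the raw proxies are used.

### 4.1 Proposed Algorithm

**Algorithm 1: Sequential fairness calibration**

1. **Input:** an integer $B\ge2$ and weights $w_0,w_1,\dots$
2. Query individual $i$ until one answer leads the other by $B$. Let $\sigma_i$ be the leading answer and $B+2N_i$ the number of queries.
3. Set $W_i=\sigma_iw_{N_i}$.
4. Estimate $\mathbb P(A=a)$ and $\mathbb P(f(X)=1,A=a)$ by sample means, using $(1+aW_i)/2$ in place of $\mathbf 1\{A_i=a\}$.
5. **Output:** the plug-in value of $\Delta$, with denominators truncated below at $p_{\min}$.

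The stopping time has geometric tails. With high probability, no individual needs more than $O(\ln n)$ proxies.

**Theorem 4.1 (Closed-form Correction).** Take $B=2$ and $w_N=2^{-N}\binom{2N}{N}$.

1. For every individual, $\mathbb E[W\mid X,Y,\theta]=A$. Hence $\widehat\Delta\to\Delta$ almost surely, for every $f$.
2. The expected number of queries per individual is less than four.
3. The audit is $2\varepsilon_1$-private.
4. Even if a change of attribute may alter $|\theta|$ arbitrarily within $[\gamma,\Gamma]$, the audit is $\big(2\varepsilon_1+\log_2\frac1\delta\cdot\ln\frac1{1-\Gamma^2},\ \delta\big)$-differentially private for every $\delta\in(0,1)$.

**Insights.** A pair disagrees with probability $(1-\theta^2)/2$. Disagreements thus reveal how difficult a person is, while their probability does not depend on the sign of $\theta$. The weight turns their number into the missing factor $1/|\theta|$. It does not use $\gamma$, $\Gamma$, $f$ or $Y$, so the same answers also measure equalized odds and equal opportunity.

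### 4.2 Theoretical Guarantee

These weights can have infinite variance. The next theorem says what the best weights achieve, and that no other private audit has a better rate.

**Theorem 4.2 (Minimax Error).** Let $B=\lfloor\varepsilon/\varepsilon_1\rfloor$. Then
$$\mathsf{Err}_n(\varepsilon,\{1\})\asymp
\begin{cases}
1, & B\le1,\\[2pt]
n^{-\beta}(\ln n)^{-1/2}, & B\ge2,\ \gamma<\sin\frac{\pi}{2B},\\[2pt]
n^{-1/2}(\ln\ln n)^{1/2}, & B\ge2,\ \gamma=\sin\frac{\pi}{2B},\\[2pt]
n^{-1/2}, & B\ge2,\ \gamma>\sin\frac{\pi}{2B}.
\end{cases}$$
Here, with $u_0=1-\gamma^2$, $u_1=1-\Gamma^2$ and $R=\sqrt{u_0}/\cos\frac\pi{2B}$,
$$\beta=\frac12\cdot\frac{\int_{u_0}^1\Pi(x)^{-1/2}\,dx}{\int_{u_0}^R\Pi(x)^{-1/2}\,dx}\in(0,\tfrac12),\qquad \Pi(x)=\prod_{j=0}^1(x-u_j)(R^2-u_jx).$$
For $B\ge2$, Algorithm 1 attains the rate with suitable weights.

In particular, the privacy loss of two answers is necessary and sufficient for consistency. With the loss of three answers, the parametric rate is available exactly when the guaranteed individual accuracy exceeds 75%.

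## 5 Weaker Proxies Are Preferable

### 5.1 Two Groups

By Theorem 4.2, the raw proxies give the parametric rate only if $B\arcsin\gamma>\pi/2$. Since $\varepsilon_1=2\operatorname{artanh}\Gamma$, this requires
$$\varepsilon>\pi\,\frac{\operatorname{artanh}\Gamma}{\arcsin\gamma}>\pi\,\frac\Gamma\gamma .$$
Adding noise closes this gap, and no adaptive choice of levels goes further.

**Theorem 5.1 (Critical Budget).** Let $M=2$ and $\mathcal L=(0,1]$.

1. If $\varepsilon>\pi\Gamma/\gamma$, then $\mathsf{Err}_n\asymp n^{-1/2}$.
2. If $0<\varepsilon<\pi\Gamma/\gamma$, then $n^{-1/2+c}\lesssim\mathsf{Err}_n\lesssim n^{-c'}$ for some $c,c'>0$.

Thus a budget $\varepsilon\le\pi$ never gives the parametric rate, however narrow the interval $[\gamma,\Gamma]$ is. No larger constant has this property.

### 5.2 More Groups

**Theorem 5.2 (Number of Noise Levels).** Let $M\ge2$, and let $\mathcal L$ be any nonempty finite set of levels.

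1. If $|\mathcal L|\le M-2$, then $\mathsf{Err}_n(\varepsilon,\mathcal L)\asymp1$ for every finite $\varepsilon$.
2. If $|\mathcal L|\ge M-1$ and $\varepsilon\ge M\varepsilon_{\max\mathcal L}$, then $\mathsf{Err}_n(\varepsilon,\mathcal L)\lesssim n^{-c}$ for some $c>0$.

Since $\varepsilon_\ell\to0$ as $\ell\to0$, every positive budget admits a polynomial rate with $M-1$ suitable levels.

**Insights.** A long private transcript must contain each label almost equally often at each level. Apart from a factor of bounded degree, its likelihood depends only on the products $\prod_aq^\ell_a$. Each level supplies one value of the polynomial $\prod_a(x+q_a)$, which has $M-1$ unknown coefficients.

### 5.3 Guidelines for Practitioners

1. Do not treat a good three-proxy fit as evidence that error rates are shared.
2. For two groups, cap the lead of one answer over the other. Capping the number of answers at a constant leaves a permanent worst-case error.
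3. For three or more groups, query at several noise levels.

## 6 Related Work

**Fairness with Imperfect Sensitive Attributes.** Without assumptions, proxies give only partial identification (Kallus et al., 2022). Point identification has been obtained from a known randomizer (Mozannar et al., 2020), multiaccuracy (Diana et al., 2022), conditional calibration (Kurbucz, 2026), or shared transition matrices (Zhu et al., 2023). The last paper suggested adding noise to proxies and accounting for it by label privacy. We keep that framework and remove the shared matrices.

**Populations of Coins.** Tian et al. (2017) learn a distribution of biases from a fixed number of tosses per coin. Zhang and Amini (2026) and Lin et al. (2026) give minimax rates for the fraction of biases above one half in that design, including its error floor. Closest to our two-group model are Lee and Valiant (2021), who estimate this fraction adaptively under a gap condition. They minimize the total number of tosses and examine some coins deeply enough to reveal their type. Our constraint forbids this for every coin. Our lower bound for Theorem 5.1 uses a decomposition over individuals similar to theirs.

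**Privacy Filters and Techniques.** Pan (2023) observed that opposite randomized responses cancel in the realized privacy loss, and built a privacy filter on this. Our stopping rule is such a filter. Our contribution is to determine what can be estimated under it when the response probabilities are unknown and individual.

Pairing tosses goes back to von Neumann (1951), and unbiased estimation from stopped binomial paths to Girshick et al. (1946). The duality between linear estimators and two-point bounds follows Donoho and Liu (1991) and Polyanskiy and Wu (2026). Polyanskiy et al. (2017) evaluate such a dual problem by complex analysis.

## 7 Conclusions and Discussions

Weak proxies can measure fairness privately without shared error rates, provided they are asked sequentially. For two groups we found the exact rates with raw proxies and the critical budget with added noise. For more groups, added noise is necessary.

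The assumptions matter. We need a supply of fresh proxies that are informative for each individual. If the pool systematically misclassifies someone, the correction recovers the pool's majority label. The pure privacy guarantee holds a person's difficulty fixed, and Theorem 4.1(4) quantifies the extra loss otherwise. The lower bounds concern the queries of Section 2, so they do not cover asymmetric randomizers or a trusted party that aggregates answers. The boundary case $\varepsilon=\pi\Gamma/\gamma$ and the optimal exponents in Theorems 5.1(2) and 5.2(2) remain open.

# Appendix

Appendix A collects the shared tools. Appendix B proves the theorems in order.

## A Common Tools

### A.1 Likelihoods and Weights

Fix the features and consider the first $T$ steps of an audit. Put
$$L_i(q)=\prod_t Mq^{\ell_t}_{z_t},$$
where the product runs over the levels $\ell_t$ and answers $z_t$ of individual $i$. For $M=2$ this is $L_i(\theta)=\prod_t(1+\ell_tz_t\theta)$.

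Given the profiles, the transcript has the positive density $\prod_iL_i(q_i)$ relative to its law under uniform answers. A prefix is a function of the full transcript, and audits stop almost surely. Hence an audit is $\varepsilon$-private if and only if, almost surely,
$$|\ln L_i(q)-\ln L_i(q')|\le\varepsilon\tag{1}$$
for all $T$, all $i$, and all admissible $q,q'$ related as in Definition 2.3. Continuity lets one null set serve for all $q$.

For upper bounds, suppose that the same procedure, run independently on each individual, gives weights for each group $a$. Suppose their conditional bias for $\mathbf 1\{A=a\}$ is at most $b$ and their second moment is at most $v$. Each sample mean then has expected error at most $b+\sqrt{v/n}$. Since denominators are at least $p_{\min}$,
$$\mathbb E|\widehat\Delta-\Delta|\lesssim b+\sqrt{v/n}.\tag{2}$$

### A.2 Two Populations

Let $\mu$ be a permutation-invariant law on admissible profiles. Let $\eta$ be a signed measure of total mass zero with $|\eta|\le\mu/2$. Let $Y$ be constant, and let $X$ be uniform on two points $x_0,x_1$ with $f(x_j)=j$.

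- In $\mathcal D_0$, the profile has law $\mu$, independently of $X$.
- In $\mathcal D_1$, it has law $\mu+\eta$ given $x_1$ and $\mu-\eta$ given $x_0$.

Both have $\mathbb P(A=a)=1/M$. The first has $\Delta=0$. In the second,
$$\mathbb P(f(X)=1\mid A=a)=\tfrac12+\tfrac M2\eta(A=a).$$
As $\sum_a\eta(A=a)=0$, its disparity is $\gtrsim|\eta(A=1)|$. If the two transcript laws have bounded KL divergence in either direction, Le Cam's two-point inequality gives
$$\text{worst-case error}\gtrsim|\eta(A=1)|.\tag{3}$$

**Lemma A.1.** Let $\mathcal C$ be a set of admissible profiles on which $\mathbf 1\{A=1\}$ agrees with no polynomial. Fix $d$. Audits whose likelihoods $L_i$ always agree on $\mathcal C$ with polynomials of degree at most $d$ have worst-case error bounded away from zero.

*Proof.* Point evaluations span the dual of any finite-dimensional space of functions. So some finitely supported $\eta$ on $\mathcal C$ annihilates all polynomials of degree at most $d$ and has $\eta(A=1)\ne0$. Take $\mu$ uniform on the permutations of its support, and rescale $\eta$. Then $\int L_i\,d\eta=0$, so the transcript laws coincide. Apply (3). ∎

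### A.3 An Approximation Problem

Let $R>0$ and $I=[u_1,u_0]$, where $-R<u_1<u_0<\min(1,R)$. Write $D=\{|u|<R\}$, and let $\|\cdot\|_I$ be the supremum norm on $I$. For a real power series $G=\sum g_Nu^N$, let $\|G\|_R^2=\sum g_N^2R^{2N}$, its squared Hardy norm on $D$. Define
$$G_*(u)=(1-u)^{-1/2},\qquad K(t)=\inf_G\big\{\|G-G_*\|_I+t\|G\|_R\big\}.$$

We use the following consequence of the two-constants theorem. Fix a disc, a nondegenerate closed segment in it, and a compact subset of it. There is $c>0$ such that any analytic function bounded by $U$ on the disc and by $v\le U$ on the segment is bounded by $v^cU^{1-c}$ on the compact set.

**Lemma A.2.** Let $h$ be harmonic on $D\setminus I$, with boundary values $0$ on $I$ and $1$ on $\partial D$. As $t\to0$,
$$K(t)\asymp\begin{cases}t,&R<1,\\ t\sqrt{\ln\ln(1/t)},&R=1,\\ t^{h(1)}/\sqrt{\ln(1/t)},&R>1.\end{cases}$$
Moreover, for each $t$ there is a signed measure $\nu$ on $I$ with
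$$\|\nu\|\le1,\qquad \Big|\int G\,d\nu\Big|\le t\|G\|_R\ \text{ for all }G,\qquad\int G_*\,d\nu=K(t).\tag{4}$$

*Proof.* The map $F\mapsto\inf_G\{\|G-F\|_I+t\|G\|_R\}$ is a seminorm on $C(I)$. Hahn–Banach gives a linear functional dominated by it and equal to it at $G_*$. This is (4).

**Case $R<1$.** Since $\|G\|_I\lesssim\|G\|_R$, we have $K(t)\gtrsim t$ for every $R$. When $R<1$, take $G=G_*$ for the upper bound.

**Case $R=1$.** The coefficients of $G_*$ are $g_N^*\asymp(N+1)^{-1/2}$. Truncation at degree $m=\lceil C\ln(1/t)\rceil$ has error at most $t$ on $I$ and squared norm $\asymp\ln m$.

Conversely, it suffices to consider $G$ whose objective is at most $t\ln(1/t)$. Fix $R_1<1$ with $I\subset\{|u|<R_1\}$. On that disc $|G-G_*|\lesssim\ln(1/t)$. The two-constants theorem gives $|G-G_*|\lesssim t^c\ln(1/t)$ on $|u|=R_1/2$. By Cauchy's estimate, $g_N\ge g_N^*/2$ for all $N\le c'\ln(1/t)$. Thus $\|G\|_R^2\gtrsim\ln\ln(1/t)$.

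**Case $R>1$.** Let $\Phi$ map $D\setminus I$ conformally onto an annulus $\{r<|w|<1\}$, with $\Phi(R)=1$. It extends continuously to the circle and to each side of $I$. It commutes with conjugation, and $|\Phi|=r^{1-h}$. On $[1,R]$, both $\Phi$ and $\Phi'$ are positive.

With $d\omega(x)=dx/(\pi\sqrt{x-1})$, we have $G_*(u)=\int_1^\infty\frac{d\omega(x)}{x-u}$. Since $\ln\Phi(x)-\ln\Phi(1)\asymp x-1$ on $[1,R]$,
$$\tau_m:=\int_1^R\Phi^{-m}d\omega\ \asymp\ \int_1^R\frac{\Phi(x)^{-m}}{\sqrt{R-x}}\,d\omega(x)\ \asymp\ \frac{\Phi(1)^{-m}}{\sqrt m}.$$
Choose an integer $m$ with $r^m\asymp t$. It suffices to prove $K(t)\asymp r^m\tau_m$.

*Upper bound.* Put $F_m=\Phi^m+r^{2m}\Phi^{-m}$. The two boundary values of $\Phi$ at a point of $I$ have product $r^2$. So $F_m$ is continuous across $I$, hence analytic on $D$. It satisfies $|F_m|\le2$ on $D$, $|F_m|\le2r^m$ on $I$, and $F_m\ge\Phi^m$ on $[1,R]$. Define
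$$G(u)=\int_R^\infty\frac{d\omega(x)}{x-u}+\int_1^R\frac{1-F_m(u)/F_m(x)}{x-u}\,d\omega(x).$$
This function is analytic on $D$, and $\|G-G_*\|_I\lesssim r^m\tau_m$.

The first integral has coefficients $O(R^{-N}/(N+1))$, so its norm is finite. In the second, the numerator is at most $3\Phi(x)^{-m}$ in modulus. The root mean square of $1/|x-u|$ over $|u|=R$ is $(R^2-x^2)^{-1/2}$. Minkowski's inequality gives $\|G\|_R\lesssim\tau_m$.

*Lower bound.* For $F$ analytic near $I$, let
$$\Lambda(F)=\frac1{2\pi i}\oint F\,\Phi^{-m}\,du,$$
with a contour closely surrounding $I$. Collapsing the contour onto $I$ gives $|\Lambda(F)|\lesssim r^{-m}\|F\|_I$. Expanding it to the circle gives $|\Lambda(G)|\le R\|G\|_R$. For $1<x<R$, the same expansion crosses a pole and gives
$$\Lambda\Big(\frac1{x-u}\Big)=\Phi(x)^{-m}+O\big((R-x)^{-1/2}\big).$$
Hence $\Lambda(G_*)=\tau_m+O(1)$. As $\tau_m\to\infty$, every $G$ satisfies $\tau_m\lesssim r^{-m}\|G-G_*\|_I+\|G\|_R$ for large $m$. ∎

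**The exponent.** Suppose $u_1>0$ and $R>1$. By reflection in $\partial D$, $h$ extends to the sphere slit along $I$ and $[R^2/u_0,R^2/u_1]$, with values $0$ and $2$ on the slits. The differential $\Pi^{-1/2}du$ is holomorphic on this domain and purely imaginary along both slits. Therefore $\operatorname{Re}\int_{u_0}^u\Pi^{-1/2}$ is single-valued, bounded, harmonic and constant on each slit. It is thus a multiple of $h$. Since $h(R)=1$, we obtain $h(1)=2\beta$.

## B Proofs

### B.1 Proof for Theorem 3.1

The likelihoods are polynomials of degree at most $C$. The admissible profiles of each group have nonempty interior in the simplex. A polynomial cannot equal $1$ on one open set and $0$ on another. Apply Lemma A.1. ∎

### B.2 Proof for Theorem 4.1

For $B=2$, the algorithm asks pairs until one agrees. With $u=1-\theta^2$,
$$\mathbb P_\theta(\sigma,N)=\tfrac14(1+\sigma\theta)^2(u/2)^N.$$
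The central binomial series gives
$$\mathbb E_\theta W=\theta\sum_{N\ge0}\binom{2N}N\Big(\frac u4\Big)^N=\frac\theta{\sqrt{1-u}}=\operatorname{sign}\theta.$$
Likewise $\mathbb E_\theta|W|=(1+\theta^2)/(2|\theta|)\le1/\gamma$, so the strong law applies. The expected number of queries is $4/(1+\theta^2)$.

The likelihood ratio between $\theta$ and $-\theta$ is $\big(\frac{1+\sigma\theta}{1-\sigma\theta}\big)^2\le e^{2\varepsilon_1}$. Between any two admissible values it is at most $e^{2\varepsilon_1}(1-\Gamma^2)^{-N}$. Finally, $\mathbb P(N>\log_2(1/\delta))\le\delta$. ∎

### B.3 Proof for Theorem 4.2

**Reduction.** By (1), privacy means exactly that no individual's lead ever exceeds $B$. An individual with lead $B$ cannot be queried again, since the lead could increase. If $B\le1$, Theorem 3.1 applies.

Let $B\ge2$. Every private audit can be simulated from the observed data and the $n$ answer sequences stopped at lead $B$. Given $(\sigma,N)$, such a sequence is uniform over the possible paths, whatever $\theta$ is. So we may assume the audit observes the pairs $(\sigma_i,N_i)$.

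With $u=1-\theta^2\in I=[u_1,u_0]$, their law is
$$\mathbb P_\theta(\sigma,N)=a_N(1+\sigma\theta)^Bu^N.$$
Here $a_N>0$ is the probability that a fair walk exits $(-B,B)$ at $+B$ at time $B+2N$. The gambler's ruin formula (Feller, 1968, §XIV.5) states that
$$a_N=\frac1{2B}\sum_{j=1}^{2B-1}\cos^{B+2N-1}\frac{\pi j}{2B}\,\sin\frac{\pi j}{2B}\,\sin\frac{\pi j}2.$$
The terms $j=1$ and $j=2B-1$ are equal and dominate. Hence
$$a_N\asymp\cos^{2N}\frac\pi{2B}=u_0^NR^{-2N}.\tag{5}$$

The function $Q(u)=\big((1+\theta)^B-(1-\theta)^B\big)/\theta$ is a polynomial in $u$. Its zeros are $\sec^2(\pi j/B)$ for $1\le j<B/2$. They all exceed $R$, so $Q$ and $1/Q$ are bounded on $D$. Put $t=n^{-1/2}$.

**Upper bound.** Given $G$, write $G/Q=\sum\psi_Nu^N$ and take $w_N=\psi_N/a_N$. Then $\mathbb E_\theta W=\theta G(u)$, while $\operatorname{sign}\theta=\theta G_*(u)$. By (5),
$$\mathbb E_\theta W^2\lesssim\sum_N\frac{\psi_N^2u_0^N}{a_N}\asymp\|G/Q\|_R^2\lesssim\|G\|_R^2.$$
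Optimizing $G$ in (2) gives error $\lesssim K(t)+t\lesssim K(t)$.

**Lower bound.** Take $\nu$ from (4) and $s(u)=\sqrt{1-u}$. Define measures on $\theta$ by
$$\eta=\frac\gamma8\int\frac{\delta_{s(u)}-\delta_{-s(u)}}{s(u)}\,d\nu(u),\qquad\mu=\frac{\delta_\gamma+\delta_{-\gamma}}4+\frac{|\eta|}{2\|\eta\|}.\tag{6}$$
Then $\|\eta\|\le1/4$, so $|\eta|\le\mu/2$. Also $\eta(A=1)=\gamma K(t)/8$.

Under $\mu$, the outcome $(\sigma,N)$ has probability at least $a_Nu_0^N/2$. Adding $\eta$ changes it by $\frac\gamma8\sigma a_N\int u^NQ\,d\nu$. By (5) and (4), the $\chi^2$ divergence for one individual is at most a constant times
$$\sum_NR^{-2N}\Big(\int u^NQ\,d\nu\Big)^2=\sup_{\|G\|_R\le1}\Big(\int GQ\,d\nu\Big)^2\lesssim\frac1n.$$
The KL divergence for $n$ individuals is therefore bounded, and (3) gives error $\gtrsim K(t)$.

**Wrap-up.** We have shown $\mathsf{Err}_n\asymp K(n^{-1/2})$. The cases $R>1$, $R=1$ and $R<1$ correspond to $\gamma$ being below, at and above $\sin\frac\pi{2B}$. Lemma A.2 gives the rates. ∎

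### B.4 Proof for Theorem 5.1

Using one level $\ell$ replaces $(\gamma,\Gamma)$ by $(\ell\gamma,\ell\Gamma)$. As $\ell\to0$, $B=\lfloor\varepsilon/\varepsilon_\ell\rfloor$ tends to infinity and $B\arcsin(\ell\gamma)\to\varepsilon\gamma/(2\Gamma)$. Theorem 4.2 with a small fixed $\ell$ gives both upper bounds.

The lower bound $n^{-1/2}$ holds even if profiles are observed. Apply (3) with $\mu$ uniform on $\pm\gamma$ and $\eta=(\delta_\gamma-\delta_{-\gamma})/(4\sqrt n)$.

Now let $\varepsilon<\pi\Gamma/\gamma$. Fix a private audit, its first $T$ steps, and an individual $i$. Write $L=L_i$, and define, over the queries to $i$,
$$V=\sum_t\ell_t^2,\qquad S=\prod_t\sqrt{1-\ell_t^2\gamma^2},\qquad H(\theta)=2\sum_tz_t\operatorname{artanh}(\ell_t\theta).$$
Then $e^{H(\theta)}=L(\theta)/L(-\theta)$. By (1), $|H|\le\varepsilon$ on $[\gamma,\Gamma]$ at all times.

Let $\mathbb E^{(i)}$ denote expectation when the answers about $i$ are fair coins and the other profiles are drawn independently from a fixed law. All constants below are uniform in that law, in $T$, and in the audit.

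**Step 1: Privacy limits the length of the transcript.** Choose $\lambda\in(\gamma/\Gamma,\pi/\varepsilon)$. Put $\kappa=\lambda\Gamma/\gamma>1$ and $\varphi_t=\lambda\operatorname{artanh}(\ell_t\Gamma)$. Both possible answers must keep $|H(\Gamma)|\le\varepsilon$, so $\varphi_t\le\lambda\varepsilon/2<\pi/2$. The process $\cos(\lambda H(\Gamma)/2)/\prod_t\cos\varphi_t$ is a martingale started at $1$. Therefore
$$\mathbb E^{(i)}\prod_t\sec\varphi_t\le\sec(\lambda\varepsilon/2).$$
By convexity of $\operatorname{artanh}$, we have $\varphi_t\ge\kappa\operatorname{artanh}(\ell_t\gamma)\ge\kappa\arcsin(\ell_t\gamma)$. Since $\ln\sec$ is increasing and convex on $[0,\pi/2)$ and vanishes at zero,
$$\sec\varphi_t\ge(1-\ell_t^2\gamma^2)^{-\kappa/2}\ge\frac{e^{(\kappa-1)\gamma^2\ell_t^2/2}}{\sqrt{1-\ell_t^2\gamma^2}}.$$
Put $c_0=(1+\gamma^2)/4$, so that $\gamma^2<2c_0<1$. Fix $\delta>0$ with $4\delta\le(\kappa-1)\gamma^2$ and $2c_0+\delta<1$. We conclude that
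$$\mathbb E^{(i)}\big[e^{2\delta V}/S\big]\lesssim1.\tag{7}$$

**Step 2: The likelihood grows slowly at complex arguments.** Let $\theta\in\mathbb C$ satisfy $|\theta^2-c_0|\le c_0+\delta$. Then
$$|1-\ell^2\theta^2|\le1-\ell^2c_0+\ell^2(c_0+\delta)=1+\delta\ell^2,$$
so $|L(\theta)L(-\theta)|\le e^{\delta V}$.

For any complex $|\zeta|<1$, the power series of $\operatorname{artanh}$ gives
$$\Big|H(\zeta)-2\zeta\sum_tz_t\ell_t\Big|\le\frac{2V}{1-|\zeta|^2}.$$
Taking $\zeta=\Gamma$ shows $|\sum_t z_t\ell_t|\lesssim1+V$. Hence $|H|\lesssim1+V$ on a fixed disc whose radius lies strictly between $\max(\Gamma,\sqrt{2c_0+\delta})$ and $1$. On $[\gamma,\Gamma]$ it is at most $\varepsilon$. The two-constants theorem yields $|H(\theta)|\lesssim(1+V)^{1-c}$, and so $|H(\theta)|\le C+\delta V$. Thus
$$|L(\theta)|^2=|L(\theta)L(-\theta)|\,|e^{H(\theta)}|\lesssim e^{2\delta V}.\tag{8}$$

**Step 3: The two populations.** Use the variable $u=1-\theta^2/c_0$ and the radius $R=1+\delta/c_0>1$. Let $I\subset[-1,1)$ correspond to $\gamma^2\le\theta^2\le\min(\Gamma^2,2c_0)$. Take $\nu$ from (4) with $t=n^{-1/2}$. Define $\eta$ and $\mu$ by (6), now with $s(u)=\sqrt{c_0(1-u)}$. Then $\eta(A=1)\asymp K(n^{-1/2})$.

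The function $J(u)=(L(\theta)-L(-\theta))/\theta$ is a real polynomial in $u$. On $|u|=R$ we have $|\theta|^2\ge\delta$, so (8) gives $\|J\|_R^2\lesssim e^{2\delta V}$. Consequently
$$\Big(\int L\,d\eta\Big)^2\lesssim\frac{e^{2\delta V}}n,\qquad\int L\,d\mu\ge\frac{L(\gamma)+L(-\gamma)}4\ge\frac S2.\tag{9}$$

**Step 4: Summing over individuals.** Condition on the features, and put $Z_i=\int L_i\,d\eta\big/\int L_i\,d\mu$. The likelihood ratio of $\mathcal D_1$ to $\mathcal D_0$ is $\prod_i(1\pm Z_i)$, with signs fixed by the features.

We have $|Z_i|\le1/2$. Also $\mathbb E_0Z_i=0$, because $1+Z_i$ is the likelihood ratio for changing only the law of individual $i$ to $\mu+\eta$. Using $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$, then (9) and (7),
$$\mathrm{KL}\le\sum_i\mathbb E_0Z_i^2=\sum_i\mathbb E^{(i)}\frac{(\int L_i\,d\eta)^2}{\int L_i\,d\mu}\lesssim1.$$
Here the other profiles have law $\mu$. The bound passes to the full transcript as $T\to\infty$. By (3) and Lemma A.2, the error is $\gtrsim n^{-h(1)/2}/\sqrt{\ln n}$. Since $1<R$, we have $h(1)<1$. ∎

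### B.5 Proof for Theorem 5.2

Write $\mathcal L=\{\ell_1,\dots,\ell_k\}$, and put
$$x_j=\frac{1-\ell_j}{M\ell_j},\qquad\chi_q(x)=\prod_a(x+q_a).$$
The $x_j$ are distinct and nonnegative, and $q_a^{\ell_j}=\ell_j(q_a+x_j)$.

**Part 1.** Let $1\le k\le M-2$. For one individual, let $N_{j,a}$ count the answers $a$ at level $\ell_j$. For $a\ne b$, condition (1) gives
$$\Big|\sum_j(N_{j,a}-N_{j,b})\ln\frac{q_a+x_j}{q_b+x_j}\Big|\le\varepsilon$$
for every admissible profile with $A=a$. Since $M\ge3$, the pairs $(q_a,q_b)$ cover an open subset of the plane. The $k$ logarithms are linearly independent there, because their derivatives in $q_a$ have distinct poles. By equivalence of norms, all $|N_{j,a}-N_{j,b}|$ are bounded by a constant. Removing $n_j=\min_aN_{j,a}$ copies of each answer gives
$$L_i(q)=\prod_j\chi_q(x_j)^{n_j}\times(\text{a polynomial of bounded degree}).\tag{10}$$

Choose $q^*$ in the interior of the admissible set, with $A=1$ and distinct coordinates. Put $g(x)=\prod_j(x-x_j)$. For complex $y$ near zero, factor
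$$\chi_{q^*}(x)-y\,g(x)=\prod_a\big(x+q_a(y)\big),$$
where $q(y)$ is analytic and $q(0)=q^*$. Since $\deg g\le M-2$, the coordinates of $q(y)$ sum to one. For small real $y$ they are real, and $q(y)$ is admissible with $A=1$.

Let $\mathcal C$ consist of all coordinate permutations of these profiles. Each $\chi_q(x_j)$ is constant on $\mathcal C$. By (10), every likelihood agrees on $\mathcal C$ with a polynomial of bounded degree.

Suppose a polynomial $P$ equals $\mathbf 1\{A=1\}$ on $\mathcal C$. Then $P(q(y))\equiv1$ near zero. The polynomials $\chi_{q^*}$ and $g$ are coprime, since their roots are negative and nonnegative respectively. So $\chi_{q^*}(x)-yg(x)$ is irreducible in $\mathbb C[x,y]$, and its monodromy acts transitively on the roots.

Continue the identity $P(q(y))\equiv1$ along a loop that takes $q_1$ to $q_2$. We find that $P=1$ at a permutation of $q^*$ whose first coordinate is $q_2^*$. That profile lies in $\mathcal C$ and has $A\ne1$, a contradiction. Lemma A.1 proves Part 1.

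**Part 2.** Use $M-1$ of the levels. Put
$$v=q^{\ell_1},\qquad\xi_j=\prod_aq_a^{\ell_j}=\ell_j^M\chi_q(x_j).$$
The two leading coefficients of $\chi_q$ equal one. By interpolation, the others are fixed affine functions of $\xi=(\xi_1,\dots,\xi_{M-1})$. Since $\chi_q(-q_b)=0$, each coordinate of $v$ satisfies
$$v_b^M=\sum_{d<M}c_d(\xi)\,v_b^d\tag{11}$$
for fixed affine functions $c_d$.

Let $P_{a,m}(v)$ be the probability that $a$ is the strict plurality of $m$ answers at level $\ell_1$. It is a polynomial of degree $m$ whose coefficients are nonnegative and sum to at most $M^m$. By Hoeffding's inequality,
$$|P_{a,m}(v)-\mathbf 1\{A=a\}|\le Me^{-m\ell_1^2\gamma^2/2}.$$

Call a monomial $v^\alpha\xi^r$ *reduced* if every $\alpha_b\le M-1$. By (11), multiplying it by any $v_b$ gives a combination of reduced monomials with bounded total absolute coefficient. Induction on the degree gives a constant $C>1$ and finite expansions in reduced monomials,
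$$P_{a,m}(v)=\sum_{\alpha,r}c^a_{\alpha,r}\,v^\alpha\xi^r,\qquad C_a:=\sum_{\alpha,r}|c^a_{\alpha,r}|\le C^m.$$

Each reduced monomial is the probability of passing a private test. Prescribe $r_j$ blocks of answers $(1,2,\dots,M)$ at each level $\ell_j$. Then prescribe $\alpha_b$ copies of each answer $b$ at level $\ell_1$. Query in this order and stop at the first mismatch. The test passes, meaning there is no mismatch, with probability $v^\alpha\xi^r$.

Completed blocks have a likelihood symmetric in $q$. The remaining answers are all at one level and contain each label at most $M$ times. The privacy loss is therefore at most $M\varepsilon_{\max\mathcal L}$.

For each individual, choose $a$ uniformly, choose $(\alpha,r)$ with probability $|c^a_{\alpha,r}|/C_a$, and run that one test. Give group $a$ the weight
$$MC_a\operatorname{sign}(c^a_{\alpha,r})\,\mathbf 1\{\text{pass}\},$$
and give the other groups weight zero. For every group $a$, the weight has mean $P_{a,m}(v)$ and modulus at most $MC^m$. By (2), the error is
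$$\lesssim e^{-m\ell_1^2\gamma^2/2}+C^mn^{-1/2}.$$
Taking $m=\lfloor\ln n/(4\ln C)\rfloor$ completes the proof. ∎
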